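\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OCP}[1]{\textnormal{(\textbf{OCP})}$_{#1}$}
\newcommand{\proof}{\noindent\textbf{Proof: }}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{\bf Continuation from Zero Delay Can Miss All Small-Delay Optimal Solutions of a Polynomial Control-Affine Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For control-affine systems with a state delay and quadratic cost, optimal extremals are known to converge as the delay $\tau$ tends to zero, provided that the non-delayed solution is unique and has a unique, normal lift. We show that this convergence does not provide a homotopy path, even with a constant history and polynomial vector fields (truncated outside a cube). In our main example, no path of extremals joins the non-delayed solution to an optimal solution for any small $\tau>0$, and the optimal solutions for delays in $[\tau,2\tau]$ are spread over at least $2^{1/(2\tau)}$ connected components of the set of extremals. In a second example, a continuous branch of optimal solutions exists, but its length over $[\tau,2\tau]$ is exponential in $1/\tau$. In both examples the second variation at zero delay is degenerate. Neither behavior can occur when the delay is replaced by an ordinary analytic parameter.
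\end{abstract}

\section{Introduction}

Fix an integer $n\ge1$, two positive numbers $M$ and $T$, a continuous history $\phi:[-M,0]\to\R^n$ and a target $\bar x\in\R^n$. Given smooth vector fields $f_0,f_1,f_2$ and a delay $\tau\in[0,M]$, we denote by \OCP{\tau} the problem
\begin{equation}\label{ocp}
\begin{cases}
\displaystyle \min\ C_T(u)=\int_0^T u^2(t)\,dt\ ,\qquad u\in L^2([0,T],\R)\medskip\\
\dot x(t)=f_0(x(t))+f_1(x(t-\tau))+u(t)f_2(x(t))\medskip\\
x=\phi\ \text{ on }[-M,0]\ ,\qquad x(T)=\bar x .
\end{cases}
\end{equation}
We write $x_{\tau,u}$ for the trajectory, $E(\tau,u)=x_{\tau,u}(T)$ for the end-point mapping, and $\|\cdot\|$ for the $L^2$ norm. An admissible control is \emph{extremal} if
\begin{equation}\label{lagr}
p(T)\cdot\partial_uE(\tau,u)+p^0\,dC_T(u)=0
\end{equation}
for some $(p(T),p^0)\neq0$. This is the Pontryagin Maximum Principle, and $p(\cdot)$ is the adjoint vector. In the normal case $p^0=-1$, one has $u=\frac12\langle p,f_2(x)\rangle$. A homotopy method on the delay follows a path in the set
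$$
\cZ=\{(\tau,u)\in[0,M]\times L^2:\ u\text{ is extremal for \OCP{\tau}}\}.
$$

This method was proposed by Bonalli, H\'eriss\'e and Tr\'elat \cite{bht}. They proved that, under uniqueness and normality assumptions on \OCP{0} alone, the optimal extremals of \OCP{\tau} converge to that of \OCP{0} as $\tau\to0$. In \cite{bht2,bht3} they extended the result to general nonlinear systems, with constrained and delayed controls. In all three papers, this continuity at one value of the delay is the justification for the homotopy. Its appeal is that it needs no second-order assumption, whereas the classical theory of continuation excludes conjugate points \cite{trelat}.

To our knowledge, the closest negative result is the example in \cite[Section 2.3]{bht3}, adapted from \cite{silva}. There, the controls of a minimum time problem converge only weakly, because highly oscillating smooth functions have been put into the dynamics. For analytic data one would expect the homotopy to be justified. Indeed, when a non-delayed problem depends analytically on a parameter, uniqueness and normality already give a continuous branch of optimal solutions of finite length (see Section III-E).

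We prove that this expectation is wrong for the delay, even for polynomial data, and that the failure is exponentially large in $1/\tau$. The reason is that a polynomial system with delay $\tau$ can carry out about $1/\tau$ iterations of a polynomial map exactly, in a fixed time and a bounded region. Iterating a map by two alternating stages is an idea of Branicky \cite{branicky}, widely used in approximate form for polynomial ODEs \cite{survey}. Solutions of delay equations that vanish in finite time are also classical \cite{henry}. Our work consists in making the iteration exact, placing it inside a normal single-input problem with a point target, and controlling the nearby non-optimal extremals as well as the optimal ones.

Section II states the results. Section III contains the construction and the proof of the main theorem. Section IV gives the second example and Section V concludes. Section VI contains a standard estimate and the proof of a positive counterpart to the examples.

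\section{Assumptions and Main Results}

We work under the assumptions of \cite{bht}:
\begin{itemize}
\item[$(H_1)$] the three vector fields are bounded;
\item[$(H_2)$] there is exactly one optimal control $u_*$ for \OCP{0};
\item[$(H_3)$] its extremal lift is unique up to a scalar, and is normal; we write it $(x_*,p_*,-1,u_*)$.
\end{itemize}
By \cite[Theorem 1]{bht}, \OCP{\tau} then has optimal solutions for all small $\tau$, and their lifts are normal. Their states and adjoint vectors converge uniformly to $x_*$ and $p_*$ as $\tau\to0$.

We call the problem \emph{polynomial} if $\phi$ is constant and $f_i(x)=P_i(\gamma(x_1),\dots,\gamma(x_n))$. Here the $P_i$ are polynomial maps, $\gamma$ is smooth, bounded and equal to the identity on $[-\ell,\ell]$, and $x_*$ stays in $(-\ell,\ell)^n$. The truncation $\gamma$ only serves to ensure $(H_1)$, and optimal trajectories for small delays do not see it. We call $(\tau,u)$ an \emph{optimal pair} if $u$ is optimal for \OCP{\tau}.

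\begin{theorem}\label{main}
There is a polynomial problem in $\R^{44}$, satisfying $(H_1)$--$(H_3)$, such that for every sufficiently small $\tau>0$:
\begin{itemize}
\item[(a)] the connected component in $\cZ$ of any optimal pair $(\tau,u)$ contains only delays $\tau'>0$ with $|1/\tau'-1/\tau|<2$;
\item[(b)] there are at least $2^{1/(2\tau)}$ delays in $[\tau,2\tau]$ such that optimal pairs for two different ones never lie in the same component of $\cZ$.
\end{itemize}
\end{theorem}

By (a), no path of extremals starting at $(0,u_*)$ reaches an optimal solution for a small positive delay. This holds even if the path may turn back, branch, or use non-optimal or abnormal extremals. By (b), exponentially many separate paths are needed to produce an optimal solution for each delay in $[\tau,2\tau]$.

In particular, no choice of optimal controls is continuous on an interval $(0,\bar\tau)$. The continuity in $\tau$ stated in \cite[Theorem 2]{bht} can therefore only be understood as continuity at $\tau=0$.

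Even when a continuous choice exists, it may be too long to follow.

\begin{theorem}\label{length}
There is a polynomial problem in $\R^{45}$, satisfying $(H_1)$--$(H_3)$, with the following properties for small $\tau$. The optimal cost is $1$, there are at most four optimal controls, and one of them can be chosen continuously in $\tau\ge0$. However, every choice of optimal controls has total variation at least $2^{1/(3\tau)}$ on $[\tau,2\tau]$ in the $L^2$ norm. The same bound holds for the adjoint vectors in the uniform norm.
\end{theorem}

For comparison, the next statement records what analyticity does add to \cite[Theorem 1]{bht}. It follows from classical tools.

\begin{proposition}\label{pos}
Assume $(H_1)$--$(H_3)$, that $\phi$ is constant, and that the $f_i$ are analytic near $x_*([0,T])$.
\begin{itemize}
\item[(a)] There are $C,\alpha>0$ such that, for small $\tau$, the state, adjoint vector and control of every optimal solution are uniformly within $C\tau^\alpha$ of $(x_*,p_*,u_*)$.
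\item[(b)] The component of $(0,u_*)$ in $\cZ$ contains an extremal for every small $\tau$.
\end{itemize}
\end{proposition}

Thus a connected set of extremals always leaves the non-delayed solution. Theorem \ref{main} shows that all its points with small $\tau>0$ can be non-optimal.

\section{Proof of Theorem \ref{main}}

Take $T=\pi$ and $M=1$. The input of the construction is a pair of integers $m\ge2$, $l\ge1$, and three polynomial maps
$$
w_0(\tau,\eta)\in\R^l,\qquad F(\tau,\eta,w)\in\R^l,\qquad R(\tau,\eta,w)\in\R,
$$
where $\eta\in\R^{m-1}$ and $w\in\R^l$. We put
$$
w_{k+1}=F(\tau,\eta,w_k),\qquad \hat w_k=(1,w_k),\qquad R_k=R(\tau,\eta,w_k).
$$
The control will select $\eta$. The delayed dynamics will then compute $w_0,w_1,\dots$, and will stop if some $R_k$ vanishes.

\subsection{Construction of the System}

We first describe a polynomial system, and truncate it at the end. All histories and targets are zero unless stated otherwise.

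\medskip\noindent\textbf{A sphere of controls with equal cost.}
Define $a_0,\dots,a_{m-1}$ by
$$
\Pi(s)=\prod_{j=1}^m\big(s-(2j-1)^2\big)=s^m-\sum_{i=0}^{m-1}a_is^i .
$$
Introduce states $q=(q_0,\dots,q_{m-1})$ and $z$, with target $z(\pi)=1$, by
$$
\dot q_i=q_{i+1}\ \ (i<m-1),\qquad \dot q_{m-1}=u,\qquad \dot z=\sum_i a_iq_i^2 .
$$
Let $H$ be the space of controls with $q(\pi)=0$. For $u\in H$, the $\pi$-antiperiodic extension of $q_0$ is locally $H^m$. Writing it as $\sum_{k\text{ odd}}b_ke^{ikt}$, we get a Wirtinger-type inequality:
$$
B(u):=\|u\|^2-z(\pi)=\pi\sum_{k\text{ odd}}\Pi(k^2)|b_k|^2\ \ge0 .
$$
Equality means that $q_0$ is a homogeneous polynomial of degree $2m-1$ in $(\cos t,\sin t)$. The boundary conditions then say that it is divisible by $\sin^mt$. Hence the kernel $K$ of the quadratic form $B$ has dimension $m$. Since $z(\pi)$ is a compact quadratic form of $u$, $B$ is coercive on the orthogonal complement $V$ of $K$ in $H$.

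Fix an orthonormal basis $u_1,\dots,u_m$ of $K$, and write every $u\in H$ as
$$
u=u_y+v,\qquad u_y=\sum_j y_ju_j,\qquad y=(\eta,1-\lambda)\in\R^{m-1}\times\R,\qquad v\in V .
$$
Then
\begin{equation}\label{cost}
C_T(u)=z(\pi)+B(v),\qquad z(\pi)=|\eta|^2+(1-\lambda)^2+\|v\|^2-B(v).
\end{equation}

\medskip\noindent\textbf{Reading $y$ from the state.}
Add a clock $\dot s=1$, $\dot c_1=-c_2$, $\dot c_2=c_1$, with history $(0,1,0)$ and target $(\pi,-1,0)$. For $u=u_y$ we have $q(t)=W(t)y$, where the entries of $W$, like the $u_j$, are polynomials in $(c_1,c_2)$.

A nonzero form of degree $2m-1$ cannot be divisible by both $\sin^mt$ and $\sin^m(t-t_0)$ with $0<t_0<\pi$. Hence $\sigma=\det W$ has no zero in $(0,\pi)$. Changing the sign of $u_1$ if necessary, we assume $\sigma>0$ there. Define
$$
Y=\operatorname{adj}(W)\,q,\qquad \varepsilon=\sigma u-\sum_ju_j(c_1,c_2)Y_j .
$$
Along $u=u_y$ we have $Y=\sigma y$ and $\varepsilon=0$. On the history, $\sigma=0$ and $Y=0$.

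In the equations below, $y=(\eta,1-\lambda)$ stands for $Y/\sigma$. It is always multiplied by a power of $\sigma$ that makes the expression polynomial in the state.

\medskip\noindent\textbf{Measuring the delay.}
Let $\kappa^{-1}=\int_0^\pi\sigma^2$ and $\chi(t)=\kappa\int_0^t\sigma^2$. We regard $\chi$ as a polynomial in $(s,c_1,c_2)$. Add a state $\mu$, and define a polynomial $S$, by
$$
\dot\mu=2s(t-\tau)-\kappa\sigma^2(\pi-\lambda)^2,\qquad
S=\sigma^2\big[(s-\lambda)^2-(\pi-\lambda)^2\chi-\mu\big].
$$
Along $u=u_y$ we have $\mu=(t-\tau)_+^2-(\pi-\lambda)^2\chi$. Therefore
\begin{equation}\label{mu}
\mu(\pi)=(\lambda-\tau)(2\pi-\lambda-\tau),\qquad S=\sigma^2\big[(t-\lambda)^2-(t-\tau)_+^2\big].
\end{equation}
When $\lambda=\tau$, the signal $S$ is positive on $(0,\tau)$ and zero elsewhere, including on the history.

\medskip\noindent\textbf{The iteration loop.}
Write vectors of $\R^{1+l}$ as $X=(X^0,X')$. Take an integer $\nu$ larger than the degrees of $w_0$ and of $R^2\cdot(1,F)$, and set
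$$
\Phi(X)=(X^0)^\nu\,R(\lambda,\eta,X'/X^0)^2\,\big(1,F(\lambda,\eta,X'/X^0)\big).
$$
This map is polynomial. For $\lambda=\tau$ it satisfies $\Phi(\beta\hat w_k)=\beta^\nu R_k^2\hat w_{k+1}$.

Add nine \emph{filter states} $A_0,\dots,A_4,D_1,\dots,D_4\in\R^{1+l}$, governed by
\begin{equation}\label{filt}
\dot A_i(t)=G_i(t)-G_i(t-\tau),\qquad \dot D_i(t)=(\lambda G_i-A_i)(t-\tau).
\end{equation}
Here, with $X=A_0+D_4$,
\begin{equation}\label{loop}
G_0=\sigma^\nu S\,(1,w_0(\lambda,\eta)),\quad G_1=\sigma X,\quad G_2=\sigma^\nu D_1^0\,\Phi(X),\quad G_3=\sigma D_2,\quad G_4=\sigma D_3^0D_2 .
\end{equation}
All the $G_i$, and $\lambda G_1,\dots,\lambda G_4$, are polynomials in the state and vanish on the history.

\medskip\noindent\textbf{Coupling and truncation.}
Let $\xi\in\R^N$ collect the clock, $\mu$ and the filter states, and let $\bar\xi$ be its target. We add to $\dot\xi$ the term $\delta\varepsilon P(s)$. The number $\delta$ and the polynomial $P:\R\to\R^N$ will be chosen in Lemma \ref{normal}. This term does not change the trajectories of the controls $u_y$. The system now has the form (\ref{ocp}), in dimension $m+5+9(l+1)$.

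Put $u_*=u_m$, which corresponds to $\eta=0$, $\lambda=0$. For $\tau=0$ this control is admissible, and the $G_i$ and the filter states vanish along its trajectory $x_*$.

Choose $\ell$ so large that $x_*$ stays in $(-\ell,\ell)^n$, and that $|q_i|<\ell$ whenever $\|u\|\le2$. Then truncate by $\gamma$. Formulas (\ref{cost}) and (\ref{mu}) remain valid for $\|u\|\le2$. We write
$$
\Xi(\tau,u)=\xi(\pi)-\bar\xi,\qquad r(\tau,\eta)=\Xi(\tau,u_{(\eta,1-\tau)}).
$$
The clock and $\mu$ components of $r$ vanish, so $r$ consists of the final values of the filter states.

\subsection{Verification of the Assumptions}

\begin{lemma}\label{normal}
One can choose $P$ and $\delta$ so that the restriction $L:V\to\R^N$ of $\partial_u\Xi(0,u_*)$ is onto. Then $\partial_uE(0,u_*)$ is onto and $(H_1)$--$(H_3)$ hold. Moreover, for every $\tau\in[0,1]$, admissible controls have cost at least $1$. Those of cost $1$ are exactly
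\begin{equation}\label{one}
u_{(\eta,1-\tau)}\quad\text{with}\quad |\eta|^2=2\tau-\tau^2,\quad r(\tau,\eta)=0 .
\end{equation}
\end{lemma}

\proof By (\ref{cost}), an admissible control of cost at most $1$ has cost $1$, $v=0$ and $|y|=1$. By (\ref{mu}) it has $\lambda=\tau$. This proves the last two assertions, and gives $(H_2)$ when $\tau=0$.

Let $L_0$ be the map $L$ for $\delta=0$. Let $\Psi(t)$ be the resolvent, from $t$ to $\pi$, of the $\xi$-equation linearized along $x_*$ for $\delta=0$. For $v\in V$, let $\varepsilon_v(t)$ be the value of $\varepsilon$ computed with the exact clock, the control $v$ and its state $q$. The variation of the clock is $O(\delta)$, and $\varepsilon$ is linear in $(q,u)$. Hence, for fixed $P$ and $v$,
$$
Lv=L_0v+\delta\int_0^\pi\Psi(t)P(t)\varepsilon_v(t)\,dt+O(\delta^2).
$$

Take $N$ disjoint open subintervals of $(0,\pi)$. In the $i$-th one, choose a nonzero test function $g_i$ such that $v_i=g_i^{(m)}$ is orthogonal to $K$ and $L_0v_i=0$. These are finitely many linear conditions. The functions $\varepsilon_{v_i}$ have disjoint supports. None of them vanishes identically, since otherwise $g_i$ would solve a regular linear ODE of order $m$ with zero data.

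For the continuous function $P=\Psi^{-1}\sum_ie_i\varepsilon_{v_i}/\|\varepsilon_{v_i}\|^2$, the integrals $\int\Psi P\varepsilon_{v_i}$ are the canonical basis vectors $e_i$. They still form a basis for a close polynomial approximation $P$. So do the vectors $Lv_i$, for small $\delta\ne0$.

Finally, $u\mapsto q(\pi)$ is onto, with kernel $H$. On $H$, the differential of $z(\pi)$ at $u_*$ is $2\langle u_*,\cdot\rangle$, which is nonzero and vanishes on $V$. Thus $\partial_uE(0,u_*)$ is onto, and (\ref{lagr}) gives $(H_3)$. \qed

\subsection{Exact Iteration}

\begin{lemma}\label{iter}
For $(\tau,\eta)$ near $(0,0)$ with $\tau>0$:
\begin{itemize}
\item[(i)] $r(\tau,\eta)=0$ if and only if $R_k=0$ for some $k$ with $4(k+1)\tau\le\pi$;
\item[(ii)] if $R\equiv1$ and $4k\le\pi/\tau\le4k+1$, then $r=(\beta_1\hat w_k,\dots,\beta_9\hat w_k)$, where $\beta\in\R^9\setminus\{0\}$ does not depend on $\eta$;
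\item[(iii)] $r=o(\tau)$ and $\partial_\eta r=O(\tau)$ as $(\tau,\eta)\to(0,0)$.
\end{itemize}
\end{lemma}

\proof By Lemma \ref{tech} (Section VI), the trajectory is uniformly close to $x_*$, so the truncation is inactive. Extend the $G_i$ by zero to all negative times. Since $\lambda=\tau$, differentiation shows that (\ref{filt}) is equivalent to
\begin{equation}\label{conv}
A_i(t)=\int_0^\tau G_i(t-\theta)\,d\theta,\qquad D_i(t)=\int_0^\tau(\tau-\theta)\,G_i(t-\tau-\theta)\,d\theta .
\end{equation}
By Lemma \ref{tech} again, the $G_i$ tend uniformly to zero and their $\eta$-derivatives are bounded. This proves (iii).

Call \emph{pulse on $(a,b)$ carrying $w$} a function $\beta(t)w$, defined for $t\le\pi$, where $\beta$ is continuous, positive for $a\tau<t<b\tau$, and zero elsewhere. For the $G_i$, which contain a factor $\sigma$, we allow $\beta(\pi)=0$. By (\ref{conv}), a pulse of $G_i$ on $(a,b)$ produces a pulse of $A_i$ on $(a,b+1)$ and a pulse of $D_i$ on $(a+1,b+2)$, both carrying the same vector.

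The signal $G_0$ is a pulse on $(0,1)$ carrying $\hat w_0$, so $A_0$ is such a pulse on $(0,2)$. Let $k_*\le\infty$ be the first index with $R_{k}=0$. Feeding $A_0$ through (\ref{loop}) and (\ref{conv}) produces the following pulses in generation $k$.
\begin{center}
\begin{tabular}{c|c||c|c|c|c}
\multicolumn{2}{c||}{carrying $\hat w_k$, for $k\le k_*$}&\multicolumn{4}{c}{carrying $\hat w_{k+1}$, for $k<k_*$}\\ \hline
$X,G_1$&$(4k,4k+2)$&$G_2$&$(4k+1,4k+2)$&$D_3$&$(4k+3,4k+6)$\\
$A_1$&$(4k,4k+3)$&$A_2$&$(4k+1,4k+3)$&$G_4$&$(4k+3,4k+4)$\\
$D_1$&$(4k+1,4k+4)$&$D_2,G_3$&$(4k+2,4k+4)$&$A_4$&$(4k+3,4k+5)$\\
&&$A_3$&$(4k+2,4k+5)$&$D_4$&$(4k+4,4k+6)$
\end{tabular}
\end{center}
The pulse of $D_4$ is the pulse of $X$ in generation $k+1$.

The pulses of $X$ are disjoint. In the products $D_1^0\Phi(X)$ and $D_3^0D_2$, a pulse of one factor overlaps only the pulse of the same generation in the other factor. All other operations are linear. Hence the sums over the generations solve (\ref{loop}) and (\ref{conv}), and by uniqueness they are the solution.

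Every pulse carries a vector with first coordinate $1$, so pulses cannot cancel. The pulses of $A_1$, $D_1$ and $A_3$ cover $(0,4k_*+4)$, and no pulse extends further. This proves (i).

Now let $R\equiv1$. The scalar profiles of the pulses then do not depend on $\eta$. All pulses that are nonzero somewhere in $[4k,4k+1]$ carry $\hat w_k$, and at each time at least one is nonzero. This proves (ii). \qed

\subsection{Separation of the Extremals}

\noindent\textbf{Proof of Theorem \ref{main}:} Take $m=l=3$, so that $n=44$. Take $R\equiv1$, $w_0=(0,\tau,0)$ and
$$
F(\tau,\eta,(j,\alpha,h))=\Big(j+1,\ 2\alpha^2-1,\ (j+1)^3\big[2\tau+\eta_2(2\alpha^2-1-\eta_1)\big]\Big).
$$
Then $w_k=(k,\alpha_k,h_k)$, with
$$
\alpha_k(\tau)=\cos(2^k\arccos\tau),\qquad h_k=k^3\big[2\tau+\eta_2(\alpha_k-\eta_1)\big].
$$
Put $I_k=[\frac{\pi}{4k+1},\frac{\pi}{4k}]$. Every admissible control $u=u_y+v$ with $\|u\|\le2$ satisfies
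\begin{equation}\label{adm}
\lambda-\tau=O(\|v\|),\qquad \lambda(2-\lambda)=|\eta|^2+O(\|v\|^2).
\end{equation}
The first relation follows from (\ref{mu}) and the Lipschitz dependence of $\mu(\pi)$ on $u$. The second follows from (\ref{cost}) and $z(\pi)=1$.

The proof has four steps. We locate the optimal pairs near the surface $|\eta|^2=2\tau$, $v=0$. We then cut a neighborhood of this surface by walls that contain no extremal.

\medskip
1) \textit{Optimal pairs satisfy $|\eta|^2=2\tau+o(\tau)$ and $u\to u_*$ as $\tau\to0$.}

Take any $\eta$ with $|\eta|^2=2\tau-\tau^2$. By Lemma \ref{iter}(iii), the control $u_{(\eta,1-\tau)}$ misses the target by $o(\tau)$. By Lemma \ref{tech}, there is an admissible control within $o(\tau)$ of it. The cost of that control is $1+o(\tau^2)$, by (\ref{cost}). Since $B$ is coercive on $V$, every optimal control has $\|v\|=o(\tau)$. The claim follows from (\ref{adm}).

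\medskip
2) \textit{Let a sequence of points $(\tau,u)\in\cZ$ tend to $(0,u_*)$, with $\tau>0$ and $\tau\le|\eta|^2\le3\tau$. Then $|\eta|^2$ and $\|u-u_*\|^2$ are both $2\tau+o(\tau)$.}

Eventually $\partial_uE(\tau,u)$ is onto, so the extremals are normal. Restrict (\ref{lagr}) to $H$ and use (\ref{cost}). We obtain multipliers $\zeta\in\R$ and $\psi\in\R^N$ such that
\begin{equation}\label{mult}
dB=\zeta\,dz(\pi)+\psi\cdot d\Xi\qquad\text{on }H.
\end{equation}
Let $e=\partial_\lambda\Xi(0,u_*)$, and write $B(v)=\langle\mathsf Bv,v\rangle$ on $V$. The $\lambda$-component of (\ref{mult}) gives
\begin{equation}\label{lam}
\zeta=O(|\psi|),\qquad \psi\cdot e=2\zeta+o(|\psi|).
\end{equation}
The $v$-component then gives $2\mathsf Bv=L^*\psi+o(|\psi|)$. Since $\mathsf B$ is invertible and $L^*$ is injective, $\|v\|$ and $|\psi|$ are comparable. In particular $\psi\to0$. Moreover $Lv=\Gamma\psi+o(|\psi|)$, where the matrix $\Gamma=\frac12L\mathsf B^{-1}L^*$ is positive definite.

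By (\ref{adm}), $u$ is within $O(|\psi|)$ of $u_{(\eta,1-\tau)}$. We expand the constraint $\Xi=0$ and the $\eta$-component of (\ref{mult}) about this control, using Lemma \ref{tech}:
\begin{align}
r+(\lambda-\tau)e+\Gamma\psi&=o(|\psi|),\label{con}\\
2\zeta\eta+\psi\cdot\partial_\eta r&=O(|\psi|^2).\label{eta}
\end{align}

The second relation in (\ref{adm}) gives $\lambda=O(\tau+|\psi|^2)$. As $r=o(\tau)$, equation (\ref{con}) yields $\psi=O(\tau)$. Since $\partial_\eta r=O(\tau)$ and $|\eta|\ge\sqrt\tau$, equation (\ref{eta}) now gives $\zeta=O(\sqrt\tau\,|\psi|)$. By (\ref{lam}), $\psi\cdot e=o(|\psi|)$.

Recall that $\lambda-\tau=O(|\psi|)$. From (\ref{con}) and its scalar product with $\psi$, we get
\begin{equation}\label{key}
r=O(|\psi|),\qquad \psi\cdot r=-\psi\cdot\Gamma\psi+o(|\psi|^2).
\end{equation}
Thus $|\psi|=O(|r|)=o(\tau)$, and so $\|v\|=o(\tau)$. The claim follows from (\ref{adm}), since $\|u-u_*\|^2=|\eta|^2+\lambda^2+\|v\|^2$.

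\medskip
3) \textit{No sequence as in 2) has all its terms satisfying $\tau\in I_k$ and $\alpha_k(\tau)=2\eta_1$ for some $k$.}

Suppose otherwise. Then $k\to\infty$ and $k\tau\to\pi/4$. Let $\partial_\vartheta=\eta_1\partial_{\eta_2}-\eta_2\partial_{\eta_1}$ be the angular derivative at fixed $\tau$. At a point where $\alpha_k=2\eta_1$,
$$
h_k=k^3(2\tau+\eta_1\eta_2),\qquad
\partial_\vartheta h_k=k^3\big(\eta_1(\alpha_k-\eta_1)+\eta_2^2\big)=k^3|\eta|^2 .
$$
Since $|\eta_1\eta_2|\le3\tau/2$, the number $h_k$ is of order $k^2$, and the ratio $\omega=\partial_\vartheta h_k/h_k$ lies in $[2/7,6]$. The other coordinates of $\hat w_k=(1,k,\alpha_k,h_k)$ are $O(k)$ and do not depend on $\eta$. By Lemma \ref{iter}(ii),
$$
r\ne0,\qquad \partial_\vartheta r=\omega r+o(|r|).
$$
The scalar product of (\ref{eta}) with $(-\eta_2,\eta_1)$ gives $\psi\cdot\partial_\vartheta r=o(|\psi|^2)$. As $r=O(|\psi|)$, it follows that $\psi\cdot r=o(|\psi|^2)$. By (\ref{key}), eventually $\psi=0$, and then $r=0$. This is a contradiction.

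\medskip
4) \textit{Conclusion.}

For $\rho\in(0,1/4]$, let
$$
\cA=\{(\tau,u)\in\cZ:\ 0<\tau\le\rho,\ \ \|u-u_*\|\le\rho,\ \ \tau\le|\eta|^2\le3\tau\}.
$$
By 2) and 3), we can fix $\rho$ so that, everywhere on $\cA$,
\begin{equation}\label{strict}
\tau<|\eta|^2<3\tau,\qquad \|u-u_*\|^2<3\tau,\qquad \alpha_k(\tau)\ne2\eta_1\ \text{ if }\tau\in I_k .
\end{equation}
By 1), $\cA$ contains all optimal pairs with small $\tau>0$.

Call \emph{half-period} a closed interval $J\subset I_k$ on which $\alpha_k$ runs monotonically from $\pm1$ to $\mp1$. Since $|\arccos'|\ge1$, the interval $I_k$ contains at least
\begin{equation}\label{count}
\frac{2^k}{4k(4k+1)}-2
\end{equation}
consecutive half-periods. For such a $J$, let $\tau_J$ be the point of $J$ nearest to $\tau$, and set
$$
\Theta_J(\tau,u)=\alpha_k(\tau_J)-2\eta_1 .
$$
This continuous function has no zero on $\cA$. For $\tau\in J$ this is (\ref{strict}), and for $\tau\notin J$ it follows from $|2\eta_1|\le1/2$. Moreover, on $\cA$ it has one sign where $\tau\le\min J$ and the opposite sign where $\tau\ge\max J$. Hence \emph{the delays of a connected subset of $\cA$ never cover a half-period}.

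Take an optimal pair with small delay $\tau>0$. Choose half-periods $J\subset(0,\tau)$ and $J'\subset(\tau,\rho^2/3)$. Let $\mathcal C$ be the set of points of $\cA$ where $\Theta_J$ and $\Theta_{J'}$ have the same signs as at this pair. The delays in $\mathcal C$ lie between $\min J$ and $\max J'$.

Limit points of $\mathcal C$ in $\cZ$ therefore belong to $\cA$, where the two functions do not vanish. So $\mathcal C$ is closed in $\cZ$. By (\ref{strict}), all inequalities defining $\cA$ are strict on $\mathcal C$, so $\mathcal C$ is also open in $\cZ$. Hence the component of our pair in $\cZ$ is contained in $\cA$.

On this component, the values of $\pi/\tau'$ form an interval. It contains the large number $\pi/\tau$, and it contains no interval $[4k,4k+1]$ with $k$ large. Its length is thus at most $5$, which proves (a).

For (b), let $k$ be the largest integer with $4k+1\le\pi/\tau$. For small $\tau$ we have $I_k\subset[\tau,2\tau]$, and (\ref{count}) exceeds $2^{1/(2\tau)}$ because $\pi/4>1/2$. The endpoints of the half-periods in $I_k$ are the required delays. \qed

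\subsection{Remarks}

Suppose that $\tau$ is instead an ordinary parameter, on which non-delayed vector fields depend analytically, and that $(H_1)$--$(H_3)$ hold. The initial adjoint vectors of optimal solutions again tend to $p_*(0)$. The final point and the cost of a normal extremal are analytic in $(\tau,p(0))$. So the optimal points $(\tau,p(0))$ form a subanalytic set near $(0,p_*(0))$, as in the standard argument of \cite{value}. The curve selection lemma \cite{bm} gives a branch of optimal solutions that is a convergent Puiseux series in $\tau$. Such a branch is continuous and has finite length. Theorems \ref{main} and \ref{length} are therefore effects of the delay itself.

Our examples are degenerate: the second variation at $u_*$ vanishes in the directions $\eta$. They show that analyticity cannot replace a second-order condition, and they say nothing against continuation on generic problems. Also, Theorem \ref{main} concerns exact continuous paths. The residual $r$ is very small, and a scheme with finite steps or a finite tolerance may jump between components.

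\section{An Example with a Branch of Exponential Length}

\noindent\textbf{Proof of Theorem \ref{length}:} We use the same construction with $m=4$ and $l=3$, so that $n=45$. Write $w=(a,b,c)$ and take
$$
w_0=(1-\tau,\ \eta_2,\ \tau),\qquad F=(a-2\tau,\ 2b^2-c^2,\ c^2),\qquad R=(a^2+\eta_2^2-\tau^2)^2+(\eta_1c-\tau b)^2 .
$$
After $k$ steps, $a=1-(2k+1)\tau$ and $c=\tau^{2^k}$. The ratio $b/c$ is the Chebyshev polynomial of degree $2^k$ evaluated at $\eta_2/\tau$.

For small $\tau>0$, the equation $R_k=0$ forces $k\ge2$. It holds exactly when, for some $\vartheta\in[0,\pi]$,
\begin{equation}\label{cheb}
1/\tau=2k+1+\cos\vartheta,\qquad \eta_2=\pm\tau\sin\vartheta,\qquad \eta_1=\tau\cos(2^k\vartheta).
\end{equation}
The first equation has a solution $(k,\vartheta)$ for every small $\tau$, and then $4(k+1)\tau\le2+4\tau\le\pi$. This solution is unique unless $1/\tau$ is an even integer. In that case both solutions give $(\eta_1,\eta_2)=(\tau,0)$.

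By (\ref{one}) and Lemma \ref{iter}(i), the optimal cost is $1$. The optimal controls are exactly the $u_{(\eta,1-\tau)}$ given by (\ref{cheb}) and
$$
\eta_3=\pm\sqrt{2\tau-\tau^2-\eta_1^2-\eta_2^2}.
$$
There are at most four of them. Taking both signs positive gives a continuous branch issued from $u_*$.

Let $k$ be the largest integer with $2k+2\le1/\tau$. For small $\tau$, the interval $[\frac1{2k+2},\frac1{2k}]$ lies in $[\tau,2\tau]$. The coordinate $\eta_1=\langle u,u_1\rangle$ is the same for all optimal controls. On this interval it passes $2^k$ times between a value at least $\tau$ and a value at most $-\tau$. Every choice of optimal controls thus has total variation at least $2^{k+1}\tau$, which exceeds $2^{1/(3\tau)}$ for small $\tau$.

Finally, these controls remain optimal when the constraint on $\xi$ is dropped, and the equations for $(q,z)$ do not involve $\xi$. Their lift is unique, because $\partial_uE$ is onto, so its $\xi$-component is zero. Then $2u$ is the component of $p$ dual to $q_{m-1}$. Since $\sqrt\pi<2$, the bound passes to $p$ in the uniform norm. \qed

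\section{Conclusion and Perspectives}

For analytic fields and a constant history, the convergence theorem of \cite{bht} can be improved at $\tau=0$: it holds with a H\"older rate, and a connected set of extremals leaves the non-delayed solution. It cannot be improved to continuity on an interval of delays, even for polynomial problems. The optimal solutions may lie on exponentially many components, none of which contains the starting point of the homotopy. When they do form a continuous branch, that branch may be exponentially long.

We leave two questions open. The first is the least dimension in which Theorem \ref{main} holds, which we have not tried to optimize. The second is whether, for every polynomial problem satisfying $(H_1)$--$(H_3)$, at most $2^{O(1/\tau)}$ components of $\cZ$ suffice to provide an optimal solution for each delay in $[\tau,2\tau]$. This would match our lower bound.

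\section{Appendix}

\begin{lemma}\label{tech}
Assume $(H_1)$ and that $\phi$ is constant. The map $u\mapsto x_{\tau,u}$ is $C^1$ from $L^2$ to $C^0$. On bounded sets of controls, $x_{\tau,u}$ and $\partial_ux_{\tau,u}$ are bounded. Between $(\tau,u)$ and $(\tau',u')$, both vary by at most $C(\|u-u'\|+|\tau-\tau'|^{1/2})$.

Suppose also that $E(0,u_*)=\bar x$ and that $\partial_uE(0,u_*)$ is onto. Then, for $(\tau,u)$ near $(0,u_*)$, some admissible control of \OCP{\tau} lies within $C|E(\tau,u)-\bar x|$ of $u$.
\end{lemma}

\proof By $(H_1)$ and the Cauchy--Schwarz inequality, the trajectories stay in a compact set and are uniformly $\frac12$-H\"older on $[-M,T]$. Replacing $\tau$ by $\tau'$ thus changes the delayed term by $O(|\tau-\tau'|^{1/2})$. Gronwall's inequality with weight $C(1+|u|)$, applied to the running supremum of the difference of two trajectories, gives the estimate for $x_{\tau,u}$.

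The derivative in a direction $v$ solves the linearized equation with zero history. For $\|v\|\le1$ it is uniformly bounded and $\frac12$-H\"older, so the same argument applies to it.

For the last assertion, let $Q$ be a right inverse of $\partial_uE(0,u_*)$. The map $a\mapsto a-(E(\tau,u+Qa)-\bar x)$ is a $\frac12$-contraction of a small ball of $\R^n$. Its fixed point satisfies $|a|\le2|E(\tau,u)-\bar x|$. \qed

\noindent\textbf{Proof of Proposition \ref{pos}:} By $(H_3)$, $\partial_uE(0,u_*)$ is onto. For $a$ near $a_*=p_*(0)$, let $e(a)$ and $c(a)$ be the final point and the cost of the solution of the non-delayed normal extremal equations with $p(0)=a$. The function
$$
g(a)=|e(a)-\bar x|^2+(c(a)-c(a_*))^2
$$
is analytic. By $(H_2)$ and $(H_3)$, it vanishes only at $a_*$.

\medskip
(a) The optimal extremals $(x_\tau,p_\tau)$ converge uniformly, so they are uniformly Lipschitz and their controls converge uniformly. They therefore satisfy the non-delayed extremal equations up to an error $O(\tau)$ in $L^1$. Hence they are within $O(\tau)$ of the non-delayed solution with $a=p_\tau(0)$.

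Similarly, $E(\tau,u_*)-\bar x$ and $E(0,u_\tau)-\bar x$ are $O(\tau)$. By Lemma \ref{tech}, the optimal costs of \OCP{\tau} and \OCP{0} differ by $O(\tau)$. Thus $g(p_\tau(0))=O(\tau^2)$. The \L ojasiewicz inequality \cite{bm} gives $|a-a_*|\le Cg(a)^{\alpha/2}$ for some $\alpha\in(0,1]$, and (a) follows.

\medskip
(b) By (\ref{lagr}), $c$ is constant along any analytic arc in $\{e=\bar x\}$, so $g$ vanishes on any such arc issued from $a_*$. By curve selection, $a_*$ is isolated in $\{e=\bar x\}$. Extremal controls near $u_*$ are normal, with multipliers near that of $u_*$. Hence $u_*$ is an isolated extremal of \OCP{0}.

Let $\mathcal N=\ker\partial_uE(0,u_*)$, and note that $u_*\in\mathcal N^\perp$. By the implicit function theorem, the admissible controls near $u_*$ are the $u_*+v+k(\tau,v)$, with $v\in\mathcal N$ and $k(\tau,v)\in\mathcal N^\perp$. Half the gradient of their cost with respect to $v$ is
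$$
v+(\partial_vk)^*(u_*+k).
$$
The second term is the projection on $\mathcal N$ of a function $\langle p,f_2(x)\rangle$, where $p$ solves the adjoint equation with bounded final data. Such functions are bounded in $H^1$. So this term is a continuous compact map of $(\tau,v)$.

For a gradient of the form identity plus compact, an isolated critical point which is a local minimum has Leray--Schauder index $1$ \cite{amann}. Fix a small ball in which $v=0$ is the only zero for $\tau=0$. By compactness, there is no zero on its boundary for $\tau$ in some interval $[0,\tau_1]$. The continuation principle \cite{ls} then gives a connected set of zeros joining $(0,0)$ to $\{\tau=\tau_1\}$. These zeros correspond to extremals. \qed

\end{document}
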